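# Joint convexity and substitution in contingent labor planning when demand and attendance are uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pinker and Larson proved that the cost-to-go functions of their contingent labor model are convex in the state when the regular and contingent pool sizes are fixed. We extend this theorem to the state and both pool sizes together, with an explicit error term that depends on the attendance law. The extension identifies exactly the attendance laws for which total cost is convex in every instance. Binomial attendance is not among them, so the convexity that Pinker and Larson observed numerically fails in general. We then ask when the two pools are substitutes. Without absenteeism, and with either no guarantee or a full guarantee of contingent work, they are substitutes whenever all demands are log-concave. Any other demand law destroys this property in some nonstationary instance. For intermediate guarantees the property holds up to an explicit error, if in addition overtime costs no more than backlog. Exact examples refute the two comparative statics that Pinker and Larson stated without proof.

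*Keywords:* Manpower planning; Dynamic programming; Convexity; Supermodularity

## 1. Introduction and literature review

Many service firms meet uncertain demand with a regular staff, a contracted pool of contingent workers, and overtime. The sizes of the two pools are chosen once, but the cost of each choice is the value of a dynamic program. A planner therefore needs to know whether local search over pool sizes can be trusted, and whether enlarging one pool is a reason to shrink the other.

Pinker and Larson (2003) formulated this problem with backlog, absenteeism and guaranteed contingent work. Their main theorem (their Proposition 1) says that, for fixed pools, the cost-to-go is convex in the workload and the unused guarantee. They found total cost to be convex in the pool sizes in their computations, and left a proof open. They also stated, without proof, two observations that express substitution between the pools. We know of no later proof or refutation of these three statements.

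The closest later results are the following. Wang et al. (2017) use multimodularity to obtain monotone policies in inventory systems with total order commitments. Their results concern the inventory and the remaining commitments, rather than per-period capacities. Feng and Shanthikumar (2018) introduce stochastic linearity in midpoint, a coupling condition that preserves concavity when a decision changes the law of supply. The zero-error case of our Proposition 1 is in substance an application of their idea. Chen et al. (2026) show that binomial turnover preserves convexity and $K$-convexity in a single headcount. Dong and Ibrahim (2020) size a blended workforce with random supply through relaxations of a queueing model.

In this paper we extend the theorem of Pinker and Larson to varying pools and arbitrary attendance laws, and we show that the resulting condition for convexity is also necessary. We then characterize the demand laws that guarantee substitution. Here the usual induction is unavailable, because minimization does not preserve supermodularity. We instead carry an inequality between convex conjugates through the recursion, together with a dispersive ordering of marginal costs. The link between the dispersive order and log-concavity is due to Lewis and Thompson (1981); see also Klaassen (1985).

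Sections 2 and 3 contain the model and the results. Section 4 gives exact examples, and Section 5 concludes. Proofs are in Appendix A.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $V$, $G$ | number of periods; guaranteed fraction of periods, $0\le G\le1$ |
| $N$, $M$ | sizes of the regular and contingent pools |
| $c_{\rm rw},c_{\rm cw},c_{\rm ot}$ | cost per regular, contingent and overtime shift |
| $\pi_{\rm rw},\pi_{\rm cw},\pi_{\rm ot}$ | the corresponding productivities |
| $c_{\rm f}$ | fixed cost per contingent worker |
| $c_{\rm b},c_{\rm B}$ | unit backlog cost before, and in, the last period |
| ${\rm OT}_{\rm rw},{\rm OT}_{\rm cw}$ | overtime allowance per worker |
| $n(N)$, $\bar N$ | number of regular workers present in a period; its mean |
| $\phi_l,\theta_l$ | first and second demand batch of period $l$ |

## 2. Model formulation

### 2.1. Definitions and assumptions

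*Order of events.* In period $l$ the firm observes $\phi_l$ and the attendance, and chooses the amount $u$ of contingent work (stage $2l-1$). It then observes $\theta_l$ and chooses the amount $w$ of overtime work (stage $2l$). Both amounts are real numbers. Unfinished work is backlogged.

*Demand and attendance.* All batches and attendances are independent. Batches are nonnegative with finite means, and their laws may vary over time. We call a batch *log-concave* if it is constant or has a log-concave density. Uniform, Erlang and truncated normal laws qualify; Poisson laws do not. An *attendance law* assigns to each $N$ a distribution of $n(N)$ on $[0,N]$. *No absenteeism* means $n(N)=N$.

*Costs.* Costs are nonnegative, and $c_{\rm rw}$, $c_{\rm cw}$ and the productivities are positive. In units of work, the prices and capacities are
$$c=\frac{c_{\rm cw}}{\pi_{\rm cw}},\qquad a=\frac{c_{\rm ot}}{\pi_{\rm ot}},\qquad m=\pi_{\rm cw}M,\qquad \bar w=\pi_{\rm ot}({\rm OT}_{\rm rw}\bar N+{\rm OT}_{\rm cw}M).$$
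Put $h_l=c_{\rm b}$ for $l<V$, $h_V=c_{\rm B}$, and $\Lambda_l=h_l+\dots+h_V$. If $U$ is the total contingent work used, the contingent wage bill is $c\max\{U,mGV\}$.

### 2.2. Pool sizing problem formulation

Let $k$ be the unused guarantee in units of work, allowed to become negative. The recursion is
$$\begin{aligned}
W_{V+1}(x,k)&=c(-k)^+,\\
H_l(x,k)&=h_lx^++W_{l+1}(x^+,k),\\
f_{2l}(x,k)&=\min_{0\le w\le\bar w}\{aw+H_l(x-w,k)\},\\
J_l(x,k)&=Ef_{2l}(x+\theta_l,k),\\
f_{2l-1}(x,k)&=\min_{0\le u\le m}J_l(x-u,k-u),\\
W_l(x,k)&=Ef_{2l-1}(x+\phi_l-\pi_{\rm rw}n(N),k).
\end{aligned}\tag{1}$$
On the states considered by Pinker and Larson, $f_t$ is their cost-to-go function with $\kappa=k/\pi_{\rm cw}$. Indeed, their charges for work beyond the guarantee add up to our terminal charge, and overtime beyond the available work is never useful. The pool sizing problem is to minimize
$$C(N,M)=c_{\rm rw}NV+c_{\rm f}M+cmGV+W_1(0,mGV)$$
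over nonnegative integers. We impose no side constraints. The formulas also make sense for real $M\ge0$.

Deleting $k$ and pricing contingent work at $\lambda\in[0,c]$ gives a one-dimensional recursion. It starts from $W^\lambda_{V+1}=0$, and its contingent step is $\min_{0\le u\le m}\{\lambda u+J^\lambda_l(x-u)\}$. Put
$$\Psi_\lambda(N,M)=c_{\rm rw}NV+c_{\rm f}M+(c-\lambda)mGV+W_1^\lambda(0).$$
Then $C=\Psi_c$ if $G=0$, and $C=\Psi_0$ if $G=1$.

## 3. Analysis

The results address three questions:

- How far can $f_t$ be from convex when the pool sizes also vary?
- Which attendance laws make $C$ convex in every instance?
- When are the two pools substitutes?

We call a function with integer arguments *convex* if it satisfies Jensen's inequality for every convex combination that lies in its domain.

### 3.1. Dynamic optimization

Let $Q_N$ be the quantile function of $n(N)$, and let $L_N(\alpha)=\int_0^\alpha Q_N(v)\,dv$. We now regard $f_t$ as a function of $z=(x,k,N,M)$.

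**Proposition 1.** *Let $z=(x,k,N,M)=\sum_j\tau_jz_j$ be a convex combination of points $z_j=(x_j,k_j,N_j,M_j)$, with $N$ and all $N_j$ integers. Put*
$$\delta=\max_{0\le\alpha\le1}\Big\{\sum_j\tau_jL_{N_j}(\alpha)-L_N(\alpha)\Big\},\qquad \varepsilon_l=(\pi_{\rm rw}+\pi_{\rm ot}{\rm OT}_{\rm rw})\,\delta\sum_{s=l}^V\Lambda_s .$$
*Then, for $t\in\{2l-1,2l\}$,*
$$f_t(z)\le\sum_j\tau_jf_t(z_j)+\varepsilon_l,\qquad C(N,M)\le\sum_j\tau_jC(N_j,M_j)+\varepsilon_1 .$$
*For every attendance law and all such $N_j,\tau_j$, the bound for $C$ is attained in a one-period instance with suitable real $M_j$. For Binomial$(N,p)$ attendance, $\delta\le\frac12\sqrt{Np(1-p)}$.*

**Proof.** See Appendix A. □

If all $N_j$ are equal, then $\delta=0$. So $f_t$ is always convex in $(x,k,M)$, and $C$ is always convex in $M$. Fixing $M$ as well gives the theorem of Pinker and Larson.

### 3.2. Pool-sizing problem

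#### 3.2.1. Convexity

**Proposition 2.** *For a given attendance law the following are equivalent.*

(a) *$L_N(\alpha)$ is concave in $N$ for every $\alpha\in[0,1]$.*

(b) *For every choice of the remaining data, each $f_t$ is convex in $(x,k,N,M)$.*

(c) *For every choice of the remaining data, $C$ is convex on the integer pairs $(N,M)$.*

*Suppose $n(N)$ counts those present among the first $N$ workers of a sequence, each present with probability $p\in(0,1)$, with arbitrary dependence between workers. Then (a)–(c) hold if and only if, almost surely, the workers are all present or all absent.*

**Proof.** See Appendix A. □

Condition (a) holds when a random fraction of the staff attends and the law of that fraction does not depend on $N$. It fails for binomial attendance with any $p\in(0,1)$.

#### 3.2.2. Substitution

The pools are *substitutes* if $C$ is supermodular, that is, if
$$C(N,M)+C(N',M')\ge C(N',M)+C(N,M')\qquad(N<N',\ M<M').\tag{2}$$
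With conventions for ties, and whenever the minimizers exist, the two observations of Pinker and Larson read as follows.

(O1) In every optimal plan, $N$ is at most the largest minimizer of $C(\cdot,0)$.

(O3) The smallest minimizer $M^*(N)$ of $C(N,\cdot)$ is nonincreasing in $N$.

Inequality (2) implies (O3), and its case $M=0$ implies (O1).

**Proposition 3.** *Assume no absenteeism.*

(a) *If every batch is log-concave, then $\Psi_\lambda$ is supermodular for every $\lambda$. In particular (2), (O1) and (O3) hold when $G\in\{0,1\}$, for every horizon and all costs, productivities and overtime allowances.*

(b) *Let $Z\ge0$ have finite mean and not be log-concave. Then (O3) fails in some four-period instance with $G=0$ in which one batch is distributed as $Z$ and all other batches are log-concave.*

**Proof.** See Appendix A. □

For other guarantees, a Lagrangian relaxation removes the guarantee from the state and retains substitution.

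**Proposition 4.** *Assume no absenteeism, log-concave batches, and $a\le\min\{c_{\rm b},c_{\rm B}\}$. For every $G\in[0,1]$, the function $\hat C=\max_{0\le\lambda\le c}\Psi_\lambda$ is supermodular, and*
$$0\le C-\hat C\le\frac{c\sigma}{2},\qquad\text{where }\ \sigma^2=\sum_{l=1}^V({\rm Var}\,\phi_l+{\rm Var}\,\theta_l).$$
*Hence $C$ satisfies (2) up to an additive error $c\sigma$.*

**Proof.** See Appendix A. □

The error bound does not depend on the pool sizes or the backlog costs. For stationary demand it grows as $\sqrt V$. The cost condition also yields (O1) exactly, with no assumption on the shape of demand.

**Proposition 5.** *If $a\le\min\{c_{\rm b},c_{\rm B}\}$ and $n(N)$ is stochastically increasing in $N$, then (2) holds with $M=0$. Hence (O1) holds, for every $G$ and all demand laws.*

**Proof.** See Appendix A. □

This covers the parameter values and all the information scenarios reported by Pinker and Larson.

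## 4. Numerical examples

All examples are worked by hand. Productivities equal 1 unless stated otherwise. Examples 3 and 5 use the profile calculus of Lemma A.1.

**Example 1 (convexity fails with the original costs).** Take the data of Pinker and Larson: $V=20$, $c_{\rm rw}=1$, $c_{\rm cw}=1.2$, $c_{\rm ot}=2$, $c_{\rm f}=0$, $c_{\rm b}=c_{\rm B}=2.5$, overtime allowances $1/4$, and Binomial$(N,0.95)$ attendance. Let $G<1$ and $\theta_l=0$, and scale demand up so that $\phi_l$ is Poisson with mean $60s$. Consider the plans $(N_j,M_j)=(20js,(60-19j)s)$ for $j=0,1,2$.

The net load $D=\phi_l-n(N_j)$ has mean $M_j$ and variance $(60+0.95j)s$. In any period, contingent work, overtime and backlog together cost at least $1.2D+0.8(D-M_j)^+$. Using contingent work first and then overtime attains this bound if $GM_j\le D\le M_j+\bar w$ in every period. That event fails with probability exponentially small in $s$. The central limit theorem gives
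$$C(N_j,M_j)=20(N_j+1.2M_j)+16\sqrt{(60+0.95j)s/(2\pi)}+o(\sqrt s).$$
The square root is strictly concave in $j$, so $C$ is not convex for large $s$. The order $\sqrt N$ in Proposition 1 is also attained.

**Example 2 (local search can be arbitrarily bad).** Fix any $V$, $G$, integer $R$, and binomial attendance with $p\in(0,1)$. Take no overtime, $\theta_l=0$, $\phi_l=d$ (an integer), and $c_{\rm rw}=c_{\rm cw}=1$. Let $c_{\rm b}=c_{\rm B}$ satisfy $(c_{\rm b}-1)(1-p)^R>c_{\rm f}>0$.

Contingent work and backlog cost at least $(d-n)+(c_{\rm b}-1)(d-n-M)^+$ per period. So for $N\le R$,
$$C(N,M)\ge Vd+V(1-p)N+c_{\rm f}M+V(c_{\rm b}-1)(1-p)^R(d-M)^+.$$
Thus $(0,d)$, which costs $(V+c_{\rm f})d$, is strictly better than every other plan with $N\le R$. Yet Chebyshev's inequality gives $C(\lceil2d/p\rceil,0)=2Vd/p+O(1)$ as $d\to\infty$. The ratio of the two costs tends to $p(V+c_{\rm f})/(2V)$, which can be made arbitrarily large.

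**Example 3 ((O1) and (O3) fail with stationary demand).** Take no absenteeism, $V=3$, $G=0$, overtime allowances $1/4$, and
$$c_{\rm rw}=251/6,\quad c_{\rm cw}=48,\quad c_{\rm ot}=112,\quad c_{\rm f}=8.5,\quad c_{\rm b}=64,\quad c_{\rm B}=32 .$$
Let $\phi_l$ be uniform on $\{200,220\}$ and $\theta_l$ uniform on $\{0,50\}$. Write $\nu=N-200$, and consider real $\nu\in[28,32]$ and $M\in[0,2]$. By Lemma A.1, $W_1^c(0)$ is the sum of $\int q^-$ over the profiles of $W_3^c$, $W_2^c$ and $W_1^c$.

- $W_3^c$ has mass 8 at each of $\nu,\nu-20,\nu-50,\nu-70$. It contributes $960-16\nu$.
- $J_2^c$ has masses $40,4,4$ at $-50,\nu-70,\nu-50$, and the same masses at $0,\nu-20,\nu$. The contingent step raises the second triple by $M$. So $W_2^c$ has masses $20,20,4,2$ at the negative points $\nu-50,\nu-70,2\nu-70,2\nu-90$, and contributes $2860-52\nu$. Its next two units of mass lie at $y=\min\{2\nu-50,\nu+M-20\}\in[6,14]$.
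- $H_1^c$ has mass 110 at 0, followed by two units at $y$. The overtime step raises the rest by at least 57. Below zero, $J_1^c$ therefore has mass 55 at $-50$ and mass 1 at $y-50$. The contingent step raises the top 8 of these 56 units by $M$. Exactly these 56 units are negative in $W_1^c$, which contributes $3360-56\nu-8M-y$.

Adding the pool costs gives, in this region,
$$C(N,M)=\text{constant}+\tfrac12|N-230-M|.$$
Without absenteeism the proof of Proposition 1 applies to real $N$, so $C$ is convex on the whole quadrant. Hence $(230,0)$, $(231,1)$ and $(232,2)$ are global minimizers, and all minimizers lie on the line $N=230+M$. In particular $M^*(230)=0<M^*(231)=1$, contrary to (O3). If $c_{\rm f}$ is lowered slightly, every optimal integer plan has $N\ge232$, while $C(\cdot,0)$ is minimized only at 230. This contradicts (O1).

The last two examples have log-concave demand. They show that neither of the other hypotheses for (2) in Proposition 3(a) can be dropped.

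**Example 4 (an intermediate guarantee).** Take no absenteeism, $V=3$, $G=1/2$, $c_{\rm cw}=c_{\rm b}=1$, $c_{\rm ot}=c_{\rm B}=2.5$, and overtime allowances $1/4$. Let $\theta_l=0$, $\phi_1=230$, $\phi_3=104$, and let $\phi_2$ be uniform on $[100,200]$. Consider $N\in\{100,101\}$ and $M\in\{80,81\}$.

Suppose period 1 uses $u=M$ and leaves backlog $b$. The later net loads are $y=b+\phi_2-N$ and $e=104-N$. If $0\le y\le2M-e$, contingent workers can finish all the work at a marginal cost of at most $2<2.5$. The remaining cost is then $(y-M)^++(y+e-M/2)^+$. So the expected operating cost is
$$2.5(230-N-M-b)+b+(s_1^2+s_2^2)/200,$$
provided that $s_1=b+200-N-M$ and $s_2=b+304-2N-M/2$ lie in $[0,100]$.

The minimum is at $s_1+s_2=150$. There $52<s_1<54$, $96<s_2<98$, and overtime lies between 12 and 18, so all the provisos hold strictly. Replacing contingent work by overtime raises the cost. By convexity this decision is optimal. Thus $C$ is an affine function plus $(104-N+M/2)^2/400$, and (2) fails by $1/400$.

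**Example 5 (absenteeism).** Take Binomial$(N,p)$ attendance, $V=2$, $G=0$, $\pi_{\rm cw}=1/2$, $c=1-p$, $a=2-p$, $c_{\rm b}=c_{\rm B}=1$, ${\rm OT}_{\rm rw}=0$ and ${\rm OT}_{\rm cw}=10$. Let $\phi_1=10$ and let all other batches be zero. Consider $N\in\{0,1\}$ and $M\in\{1,2\}$.

The mass of $W_2^c$ is distributed as $m\xi+n(N)$, where $\xi$ is an independent Bernoulli$(p)$ variable. Overtime in period 1 raises the top $p$ units of this mass, and only these are positive in $W_1^c$. Their first moment in $W_2^c$ is $pm$ if $N=0$ and $p(1+pm)$ if $N=1$. By (A.1), inequality (2) fails by $p(1-p)/2$.

## 5. Conclusions

Convexity in the pool sizes is governed by the attendance law, and Proposition 1 bounds its failure for every law. With independent absences, binary search over $M$ remains valid for each $N$, but local search over both pools can fail badly. When overtime costs no more than backlog, Proposition 5 limits the values of $N$ that must be examined.

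Without absenteeism, log-concavity is the exact condition on demand laws that guarantees substitution under contracts with no guaranteed work. We have not determined whether $C$ itself is supermodular under the hypotheses of Proposition 4. Example 1 is asymptotic, and does not decide convexity at the mean demand of 20 used by Pinker and Larson.

## Appendix A. Proofs

We use standard facts on convex conjugates (Rockafellar, 1970) and the following known results. We write $y^-=(-y)^+$.

**Property A.1.** *If $X$ is bounded and has integrated quantile function $L$, then $E(y-X)^+=\max_{0\le\alpha\le1}\{\alpha y-L(\alpha)\}$. The maximum is attained at $\alpha$ when $y$ is an $\alpha$-quantile of $X$.*

**Property A.2** (Lewis and Thompson, 1981; Theorem 1.1 in Klaassen, 1985). *Let $Z$ be log-concave and independent of $X$ and $X'$. If the quantile difference $Q_{X'}-Q_X$ is nondecreasing, then so is $Q_{X'+Z}-Q_{X+Z}$.*

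**Property A.3** (see Saumard and Wellner, 2014). *A limit in distribution of log-concave variables is log-concave.*

**Property A.4** (Efron and Stein, 1981; Steele, 1986). *Let $U$ be a square-integrable function of independent variables, and let $U^{(s)}$ be obtained by resampling the $s$th variable. Then ${\rm Var}\,U\le\frac12\sum_sE(U-U^{(s)})^2$.*

For the one-dimensional recursion we consider functions
$$F(x)=K+\int_0^\Lambda(x-q(v))^+dv,$$
where $q$ is nondecreasing, left-continuous and integrable on $(0,\Lambda)$. We call $q$ the *profile* of $F$, and view it as the quantile function of a mass $\Lambda$ spread over the line. The conjugate of $F$ is $F^*(v)=\int_0^vq-K$ on $[0,\Lambda]$, and $+\infty$ elsewhere.

**Lemma A.1.** *The following operations preserve this form.*

(i) *For $\lambda,\mu\ge0$, passing to $\min_{0\le u\le\mu}\{\lambda u+F(x-u)\}$ keeps $K$ and adds $\mu\mathbf 1\{v>\lambda\}$ to $q(v)$.*

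(ii) *Passing to $EF(x+Z)$ keeps $K$ and convolves the mass with the law of $-Z$.*

(iii) *Passing to $hx^++F(x^+)$ adds $\int q^-$ to $K$, moves all mass at negative points to 0, and adds mass $h$ at 0.*

*If $\bar N$ is linear in $N$ and $q$ is the profile of $W_1^\lambda$, then*
$$\Psi_\lambda(N,M)=\text{an affine function of }(N,M)+\int q^+.\tag{A.1}$$

**Proof.** Operation (i) is an infimal convolution, and adds $\mu(v-\lambda)^+$ to $F^*$. Part (ii) is Fubini's theorem. Part (iii) follows from $(x^+-q)^+=(x-q^+)^++q^-$.

The three operations change $K-\int q$ by $-\mu(\Lambda-\lambda)^+$, by $\Lambda EZ$, and by 0. In the recursion these amounts are affine in $(N,M)$. Since $F(0)=K-\int q+\int q^+$, formula (A.1) follows. □

Consider four such functions $F^{ij}$, $i,j\in\{0,1\}$, with the same $\Lambda$. Write $q=q^{00}$, $A=q^{10}-q$ and $B=q^{01}-q$. Call them *aligned* if

1. $A$ and $B$ are nonnegative and nondecreasing, and
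2. $(F^{11})^*+(F^{00})^*\le(F^{10})^*+(F^{01})^*$ on $[0,\Lambda]$.

Given condition 1, let $\tilde F$ have profile $q+A+B$ and constant $K^{10}+K^{01}-K^{00}$. Condition 2 is then equivalent to $F^{11}\ge\tilde F$. We shall repeatedly use the inequality
$$(y+d+e)^++y^+\ge(y+d)^++(y+e)^+\qquad\text{if }de\ge0.\tag{A.2}$$

**Lemma A.2.** *Aligned functions satisfy $F^{11}+F^{00}\ge F^{10}+F^{01}$. Alignment is preserved by operation (i) with capacities $\mu^{ij}=\mu_0+i\mu_1+j\mu_2$, where $\mu_0,\mu_1,\mu_2\ge0$; by operation (ii) with log-concave $Z$; and by operation (iii).*

**Proof.** Inequality (A.2) with $y=x-q$, $d=-A$, $e=-B$ gives $\tilde F+F^{00}\ge F^{10}+F^{01}$. The first claim follows.

*Operation (i).* It adds nonnegative multiples of $\mathbf 1\{v>\lambda\}$ to $A$ and $B$. It adds equal amounts to the two sides of condition 2.

*Operation (ii).* Convolution preserves stochastic order, so the new $A$ and $B$ are nonnegative. They are nondecreasing by Property A.2. For condition 2, put
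$$\Phi^{ij}(x)=\int_0^\Lambda E\big(x+Z-q(v)-iA(v)-jB(v)\big)^+dv.$$
Up to constants that cancel, these are the images of $F^{00},F^{10},F^{01}$ and $\tilde F$. The image of $F^{11}$ dominates that of $\tilde F$, so it suffices to prove condition 2 for the $\Phi^{ij}$.

Fix real $x$ and $r$. Let $I_v$ be the closed interval with endpoints $A(v)$ and $r-B(v)$, in either order. One endpoint is nondecreasing in $v$ and the other is nonincreasing. Hence no $I_v$ lies strictly to the left of another. Compact intervals that meet pairwise have a common point; call it $r_1$. With $r_2=r-r_1$,
$$(r_1-A(v))(r_2-B(v))\ge0\qquad\text{for all }v.$$
Apply (A.2) with $y=x+Z-q$, $d=r_1-A$, $e=r_2-B$, and integrate:
$$\Phi^{11}(x+r)+\Phi^{00}(x)\ge\Phi^{10}(x+r_1)+\Phi^{01}(x+r_2).$$
The arguments on the two sides have the same sum. So for every $v$,
$$[v(x+r)-\Phi^{11}(x+r)]+[vx-\Phi^{00}(x)]\le(\Phi^{10})^*(v)+(\Phi^{01})^*(v).$$
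Taking the supremum over $x$ and $r$ gives condition 2.

*Operation (iii).* The new $A$ vanishes on an initial interval of length $h$, and then follows $(q+A)^+-q^+=\min\{A,(q+A)^+\}$. This is nonnegative and nondecreasing, and the same holds for $B$. For condition 2, put
$$p=(q+A+B)^+,\qquad p'=(q+A)^++(q+B)^+-q^+.$$
By (A.2), $p\ge p'$. Using $y^-=y^+-y$, the image of $\tilde F$ exceeds the new $\tilde F$ by
$$\int_0^\Lambda\big[(x-p)^+-(x-p')^++p-p'\big]dv\ge0 .$$
The image of $F^{11}$ is at least the image of $\tilde F$. □

**Proof of Proposition 1.** By induction, every function of period $l$ in (1) is nondecreasing, convex and $\Lambda_l$-Lipschitz in $x$. Fix the $N_j$ and $\tau_j$. Say that $F$ has *defect* $\varepsilon$ if $F(z)\le\sum_j\tau_jF(z_j)+\varepsilon$ for all choices of $x_j,k_j,M_j$. The function $W_{V+1}$ has defect 0. Suppose $W_{l+1}$ has defect $\varepsilon$.

Since $x^+\le\sum_j\tau_jx_j^+$ and $W_{l+1}$ is nondecreasing, $H_l$ has defect $\varepsilon$.

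Next, average the optimal overtime decisions at the $z_j$. Since $\bar N=L_N(1)$, the average exceeds the capacity at $z$ by at most $\pi_{\rm ot}{\rm OT}_{\rm rw}\delta$. Cutting it back costs at most $\Lambda_l$ per unit. So $f_{2l}$, and hence $J_l$, has defect $\varepsilon'=\varepsilon+\pi_{\rm ot}{\rm OT}_{\rm rw}\delta\Lambda_l$. The average of the optimal contingent decisions is feasible at $z$, so $f_{2l-1}$ also has defect $\varepsilon'$.

For the attendance step, let $\xi$ be uniform on $(0,1)$ and put $Y=\sum_j\tau_jQ_{N_j}(\xi)$. The integrated quantile function of $Y$ is $\sum_j\tau_jL_{N_j}$. Property A.1 gives
$$E(y-n(N))^+\le E(y-Y)^++\delta\qquad\text{for all }y.$$
Fix $\phi_l$ and let $g(n)=f_{2l-1}(x+\phi_l-\pi_{\rm rw}n,k,N,M)$. This function is convex, nonincreasing and $\pi_{\rm rw}\Lambda_l$-Lipschitz. On a bounded interval it is therefore a constant plus a mixture of the functions $(y-n)^+$, with total weight at most $\pi_{\rm rw}\Lambda_l$. Hence
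$$Eg(n(N))\le Eg(Y)+\pi_{\rm rw}\Lambda_l\delta .$$
Apply the defect inequality for $f_{2l-1}$ at each value of $\xi$ and $\phi_l$, and take expectations. This shows that $W_l$ has defect $\varepsilon'+\pi_{\rm rw}\Lambda_l\delta$. Both bounds follow by induction.

For attainment, take $V=G=\pi_{\rm rw}=c_{\rm B}=1$, no overtime, $\theta_1=0$ and $\phi_1=d$. Then
$$C(N,M)=\text{a linear function}+E(d-\pi_{\rm cw}M-n(N))^+.\tag{A.3}$$
Choose $d$ and $M_j\ge0$ so that $d-\pi_{\rm cw}M_j$ is an $\alpha$-quantile of $n(N_j)$ for each $j$. Property A.1 gives
$$C(N,M)-\sum_j\tau_jC(N_j,M_j)\ge\sum_j\tau_jL_{N_j}(\alpha)-L_N(\alpha).\tag{A.4}$$
For the maximizing $\alpha$, the right side is $\delta=\varepsilon_1$.

In the binomial case $L_{N_j}(\alpha)\le\alpha pN_j$. So Property A.1 gives $\delta\le E(pN-n(N))^+\le\frac12\sqrt{Np(1-p)}$. □

**Proof of Proposition 2.** Under (a) we always have $\delta=0$, so (b) and (c) follow from Proposition 1.

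Assume (c). Let $y_\pm$ be $\alpha$-quantiles of $n(N\pm1)$. In the instance (A.3), take $d=\max\{y_+,y_-\}$ and $\pi_{\rm cw}=|y_+-y_-|/2$, or $\pi_{\rm cw}=1$ if $y_+=y_-$. The numbers $M_\pm=(d-y_\pm)/\pi_{\rm cw}$ and their average are integers. Now (A.4) gives $L_{N+1}(\alpha)+L_{N-1}(\alpha)\le2L_N(\alpha)$, which is (a). In the two-period version of this instance, $f_2(0,\pi_{\rm cw}M,N,M)$ equals the expectation in (A.3). So (b) implies (a) in the same way.

In the setting of the last statement, $L_0(1-p)=L_1(1-p)=0$. Concavity forces $L_N(1-p)=0$, so $P(n(N)=0)\ge1-p$. The absence events each have probability $1-p$, so they coincide almost surely. Conversely, if they coincide, $L_N$ is linear in $N$. □

**Proof of Proposition 3.** (a) Run the recursion with price $\lambda$ for the four plans in (2), with $i$ indexing the regular pool and $j$ the contingent pool. The terminal functions are zero and hence aligned. The overtime and contingent steps are operation (i). So is the subtraction of regular output, with price 0 and capacity $\pi_{\rm rw}N$. All three capacities have the form required in Lemma A.2. The demand steps are operation (ii), and the backlog step is operation (iii). So the four functions $W_1^\lambda$ are aligned, and $\Psi_\lambda$ is supermodular.

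(b) Fix $0<\beta<\alpha<1$, $r>0$ and $0<\eta<1$. Let $R$ be uniform on $[0,\eta]$, and let $Y$ be a gamma variable of shape 3 and any scale. Take $V=4$, $G=0$, $\pi_{\rm rw}=r$, $\pi_{\rm cw}=\pi_{\rm ot}=1$, ${\rm OT}_{\rm cw}=0$, and
$$c_{\rm B}=\beta,\qquad c_{\rm b}=1-\beta,\qquad c=c_{\rm b}+\alpha,\qquad a=2c_{\rm b}+\alpha,$$
$$(\phi_1,\dots,\phi_4)=(d,R,Y,rN_0),\qquad(\theta_1,\dots,\theta_4)=(0,0,Z,0).$$
The constants $N_0$, $d$ and ${\rm OT}_{\rm rw}$ will be chosen large, in that order. Consider the plans $(N_0+i,j)$ with $i,j\in\{0,1\}$.

Put $X_i=ri\xi-Z-Y$, where $\xi$ is an independent Bernoulli$(\beta)$ variable. Its density $g_i$ is continuously differentiable, and is positive exactly on a half-line. So its quantile function $q_i$ satisfies $q_i'=1/g_i(q_i)$ on $(0,1)$. For a random variable $X$, let
$$T(X)=\int_\alpha^1Q_X(v)\,dv=\min_y\{(1-\alpha)y+E(X-y)^+\}.$$

*Step 1: the cost.* We apply Lemma A.1. Since $c>\Lambda_3=1$ and $a>\Lambda_2$, the contingent step has no effect in periods 3 and 4, and the overtime step has none in periods 2 to 4. So $W_3^c$ has unit mass, distributed as $X_i+r(N_0+i)$.

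In period 2, the contingent step raises the top $1-\alpha$ units of mass by $j$, and then $R$ is subtracted. In period 1, overtime raises the resulting top $1-\alpha$ units by $\bar w$, and the remaining steps translate them by an affine function of $(i,j)$. For large $N_0$, none of the mass that operation (iii) puts at zero in periods 1 and 2 reaches this top part. For large $d$, all other mass ends at negative points. For large ${\rm OT}_{\rm rw}$, the top part ends at positive points. By (A.1),
$$C(N_0+i,j)=\text{an affine function of }(i,j)+T\big(X_i+j\mathbf 1\{X_i>q_i(\alpha)\}-R\big).$$

*Step 2: the cross difference.* For $j=1$, the last term equals $T(X_i)+(1-\alpha)(1-\eta/2)$, because $R<1$. For $j=0$, we use the minimum formula for $T$. The function $y\mapsto E(X_i-y)^+$ has second derivative $g_i$, we have ${\rm Var}\,R=\eta^2/12$, and the minimizer moves by at most $\eta$. Taylor's formula gives
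$$T(X_i-R)=T(X_i)-(1-\alpha)\frac\eta2+\frac{\eta^2}{24}g_i(q_i(\alpha))+o(\eta^2).$$
So the left side of (2) minus the right side equals
$$\frac{\eta^2}{24}\big[g_0(q_0(\alpha))-g_1(q_1(\alpha))\big]+o(\eta^2).$$

*Step 3: log-concavity.* Suppose (2) held in all these instances. Then $q_1-q_0$ would be nondecreasing on $(\beta,1)$ for all $\beta$ and $r$. Let $\Gamma$ be the distribution function of $X_0$. Differentiating the identity $(1-\beta)\Gamma(q_1(\alpha))+\beta\Gamma(q_1(\alpha)-r)=\alpha$ at $\beta=0$ gives
$$\lim_{\beta\downarrow0}\frac{q_1(\alpha)-q_0(\alpha)}\beta=\frac{\Gamma(x)-\Gamma(x-r)}{g_0(x)}=r-\frac{r^2}2\,\frac{g_0'(x)}{g_0(x)}+o(r^2),\qquad x=q_0(\alpha).$$
The middle expression is thus nondecreasing in $x$ for every $r$. Letting $r\downarrow0$ shows that $g_0'/g_0$ is nonincreasing, so $Z+Y$ is log-concave. Let the scale of $Y$ tend to zero. Property A.3 shows that $Z$ is log-concave, a contradiction.

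So in some instance the first contingent worker saves strictly more operating cost at $N_0+1$ than at $N_0$. Both savings are nonnegative. Choose $c_{\rm f}$ strictly between them. Since $C$ is convex in $M$, we get $M^*(N_0)=0<M^*(N_0+1)$. □

**Proof of Proposition 4.** Since $a\le h_l$, the overtime decision $w=\min\{x^+,\bar w\}$ is always optimal, and we use it throughout.

A vector $X\in[-\infty,\infty]^V$ defines the policy $u=\min\{m,(x-X_l)^+\}$. Call $X$ *$\lambda$-optimal* if, for each $l$, the function $J_l^\lambda(x)-\lambda x$ is nonincreasing to the left of $X_l$ and nondecreasing to the right. Such vectors exist by convexity, and they attain $W^\lambda_1(0)$. Put $s(X)=EU-mGV$. As an infimum of affine functions, $\Psi_\lambda$ is concave in $\lambda$, and $s(X)$ is a supergradient for any $\lambda$-optimal $X$.

For $\lambda>0$, choose $X_l$ to be the profile of $J_l^\lambda$ evaluated at $\lambda$, or $+\infty$ if $\lambda\ge\Lambda_l$. This choice is $\lambda$-optimal. Denote its supergradient by $s_\lambda(N,M)$. By the alignment established in the proof of Proposition 3(a), these thresholds are nondecreasing in $N$ and $M$.

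*Step 1: comparing usage.* Let $N'\ge N$ and $M'=\rho M$ with $\rho\ge1$. We claim that
$$s_\lambda(N',M')\le\rho\,s_\lambda(N,M).\tag{A.5}$$
Run both systems on the same demands. Let $x,x'$ be their current workloads, and let $\Delta$ be the sum of $\rho u-u'$ so far. We show that $\Delta\ge(x'-x)^+$ throughout.

No step other than the contingent step increases $(x'-x)^+$. In a contingent step, either $u=m$ and $u'\le\rho u$, or $u=(x-X_l)^+$ and $u'\le u+(x'-x)^+$. In both cases $\Delta$ stays nonnegative. Moreover $\Delta-(x'-x)$ changes by $(\rho-1)u\ge0$. Hence $U'\le\rho U$, which gives (A.5).

*Step 2: supermodularity.* Let $N<N'$ and $M<M'$. Let $\lambda_1$ maximize $\Psi_\lambda(N',M)$, and let $\lambda_2$ maximize $\Psi_\lambda(N,M')$. If $M=0$, the first function is constant and we take $\lambda_1=\lambda_2$.

Suppose $\lambda_1\ge\lambda_2$. Integrating (A.5) with $\rho=1$, and then using Proposition 3(a), gives
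$$\Psi_{\lambda_1}(N',M)-\Psi_{\lambda_1}(N,M)\le\Psi_{\lambda_2}(N',M)-\Psi_{\lambda_2}(N,M)\le\Psi_{\lambda_2}(N',M')-\Psi_{\lambda_2}(N,M').$$

Suppose $\lambda_1<\lambda_2$. For $\lambda>\lambda_1$ we have $s_\lambda(N',M)\le0$, so (A.5) gives $s_\lambda(N',M')\le s_\lambda(N',M)$. Therefore
$$\Psi_{\lambda_1}(N',M')-\Psi_{\lambda_1}(N',M)\ge\Psi_{\lambda_2}(N',M')-\Psi_{\lambda_2}(N',M)\ge\Psi_{\lambda_2}(N,M')-\Psi_{\lambda_2}(N,M).$$
In either case, (2) for $\hat C$ follows from $\Psi_\lambda\le\hat C$.

*Step 3: the error.* Put $k_0=mGV$. Beyond the guaranteed wages, $C$ charges $c(U-k_0)^+$, whereas $\Psi_\lambda$ charges $\lambda(U-k_0)$. Hence $C\ge\hat C$.

Let $\lambda^*$ maximize $\Psi_\lambda$. The set $\mathcal X$ of $\lambda^*$-optimal vectors is a product of intervals, and $s$ is continuous on $[-\infty,\infty]^V$. Since $J_l^\lambda(x)$ is continuous in $\lambda$, limit points of $\lambda$-optimal vectors as $\lambda\to\lambda^*$ lie in $\mathcal X$. So $\mathcal X$ contains a vector with $s\le0$ if $\lambda^*<c$, and one with $s\ge0$ if $\lambda^*>0$. By connectedness, some $X\in\mathcal X$ satisfies $c\,s(X)^+=\lambda^*s(X)$. Using this policy in the original problem gives
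$$C-\hat C\le c\big[E(U-k_0)^+-(EU-k_0)^+\big]\le cE(U-EU)^+\le\frac c2\sqrt{{\rm Var}\,U}.$$

Finally, raise one batch by $e>0$ under this policy. At each later step the extra workload and the extra cumulative contingent work are nonnegative, and their sum is at most $e$. So $U$ is 1-Lipschitz in each batch, and Property A.4 gives ${\rm Var}\,U\le\sigma^2$. □

**Proof of Proposition 5.** Again $w=\min\{x^+,\bar w\}$ is optimal. Fix the demands. Let $s_l$ be the regular plus contingent work supplied in period $l$, and put $\zeta=(s_1,\dots,s_V,\bar w)$. With $b_0=0$, define
$$y_l=b_{l-1}+\phi_l+\theta_l-s_l,\qquad b_l=(y_l-\bar w)^+.$$
The total overtime and backlog cost is $P(\zeta)=\sum_l[ay_l^++(h_l-a)b_l]$.

Consider the nonincreasing functions of $\zeta$ that satisfy
$$P(\zeta+d+e)+P(\zeta)\ge P(\zeta+d)+P(\zeta+e)\qquad\text{for all vectors }d,e\ge0.\tag{A.6}$$
This is directional convexity (Shaked and Shanthikumar, 1990). The class contains the nonincreasing affine functions. It is closed under nonnegative combinations and, by (A.2), under positive parts. By induction it contains each $y_l$ and $b_l$, and hence $P$.

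Couple the attendances so that $n(N)\le n(N')$ in each period. Let $u_l$ be the optimal contingent decisions for $(N',M')$. A firm with pools $(N,M')$ can make the same decisions by simulating the larger attendance, and it then pays the same contingent wages. Randomization cannot bring its expected cost below $C(N,M')$.

Apply (A.6) with $\zeta$ the vector for $(N,0)$, with $d$ the extra regular work and overtime capacity due to $N'$, and with $e=(u_1,\dots,u_V,\pi_{\rm ot}{\rm OT}_{\rm cw}M')$. Taking expectations gives $C(N',M')+C(N,0)\ge C(N',0)+C(N,M')$. □
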